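# HAL-MLE Log-Spline Density Estimation in Any Dimension: Pointwise and Uniform Theory without Assumptions on the Selected Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Highly Adaptive Lasso maximum likelihood estimator (HAL-MLE) of a density on $[0,1]^d$ whose logarithm has bounded $k$-th order sectional variation. For $d=1$ and $k\ge1$, Hou, Zhao, Li and van der Laan (2026) derived asymptotic linearity, pointwise normality and a uniform rate from conditions on the selected knots. We show that one of these conditions cannot be met, and we give a theory for all $d\ge1$ and $k\ge0$ that needs none of them.

(i) The ordinary HAL-MLE converges at almost every point at rate $n^{-(k+1)/(2k+3)}$, up to logarithms.

(ii) Once a small sparse grid of unpenalized knots is added, it is asymptotically linear and normal at almost every point, at the same rate.

(iii) If the mixed derivatives of the log-density are bounded, the expansion and the rate in (ii) hold uniformly on the cube.

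Results (i) and (ii) assume only bounded sectional variation. Under that assumption no estimator can have this rate at every point.

## 1 Introduction

Let $X_1,X_2,\dots$ be i.i.d. from a distribution $P_0$ on $[0,1]^d$ with density $p_0=e^{f_0}$. We want to estimate $f_0(x)$, with a confidence interval, when $f_0$ is only known to have bounded sectional variation of order $k$.

Log-splines with fixed knots were analyzed by Stone (1990). The local theory of spline and series estimators is developed in Huang (2003) and Belloni et al. (2015). Variation penalties let the data choose the knots (Mammen and van de Geer, 1997), and HAL (van der Laan, 2017) carries this idea to several dimensions. Its $L^2$ rate depends on $d$ only through logarithms (Bibaut and van der Laan, 2019; Fang et al., 2021; Ki et al., 2024).

Less is known about its value at a point. Van der Laan and Bibaut (2017) study uniform consistency without a rate. Hou et al. (2026, Theorems 4.2–4.4) obtain linearity, normality and the uniform rate $n^{-(k+1)/(2k+3)}$, up to logarithms, for $d=1$ and $k\ge1$. They assume a bounded basis and two approximation properties of the selected knots, and they leave general $d$ to future work. Similar approximation properties underlie the multivariate arguments of van der Laan (2023) and Rodriguez et al. (2026).

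Local results without such conditions are available for related regression estimators. These include univariate total variation denoising (Chatterjee, 2024; arXiv:2612.47023), univariate principal component versions of HAL (García Meixide et al., 2026), and several constrained least squares estimators (Peng, 2026). We know of none for the multivariate HAL-MLE.

Our pointwise argument does not examine the selected knots. It follows the estimator as observations arrive. Convexity bounds the quadratic variation of this path by the excess loss, and a maximal inequality then converts an integrated rate into an almost everywhere rate. Applied to the ordinary HAL-MLE, this gives (i). Applied to the remainder of a linear expansion, it gives (ii). Result (iii) rests on a sup-norm bound for projections onto sparse grids under a non-product density.

Section 2 defines the function classes and shows what is impossible over them. Section 3 constructs the estimators, Section 4 states the results, and Section 5 discusses their limits. All proofs are in the appendices.

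## 2 The HAL Assumptions

### 2.1 Basic Concepts

Put $m=k+1$. The HAL basis functions of order $k$ are
$$\phi_\theta(x)=\prod_{a\in e}(x_a-u_a)_+^k\prod_{a\notin e}x_a^{i_a},\qquad \theta=(e,u,i),$$
where $e\subset\{1,\dots,d\}$, $u\in(0,1)^e$, $i_a\in\{0,\dots,k\}$, and $(t)_+^0=1\{t\ge0\}$.

**Definition 2.1 (Bounded Sectional Variation).** The class $D_U^{(k)}$ consists of the functions $\int\phi_\theta\,d\nu(\theta)$, where $\nu$ is a signed measure of total variation at most $U$.

For $d=1$ this is the class of Hou et al. (2026), up to a constant factor in $U$.

**Definition 2.2 (Mixed Hölder Smoothness).** Let $0<s\le m$, and let $\nabla^m_{a,t}$ be the $m$-th difference with step $t>0$ in coordinate $a$. The class $H_B^s$ consists of the continuous $f$ such that
$$\Big|\prod_{a\in e}\nabla^m_{a,t_a}f\Big|\le B\prod_{a\in e}t_a^s$$
wherever the left side is defined, for every $e$, including $e=\emptyset$.

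A function with bounded mixed derivatives $\prod_{a\in e}\partial_a^m f$ lies in $H^{k+1}_B$ for some $B$. For $k\ge1$, differencing each factor of $\phi_\theta$ shows that $D_U^{(k)}\subset H^k_{CU}$. We write $O^+$ for a bound that holds up to a power of $\log n$.

### 2.2 Relationship with the Uniform Approximation Condition

Condition 3 of Theorem 4.2 in Hou et al. (2026) asks one set of $J\gg n^{1/(2k+3)}$ knots to approximate all of $D_U^{(k)}$ in sup-norm within $O^+(J^{-(k+1)})$. The next result shows that no such set exists, and that the conclusion must also be changed.

**Proposition 2.1 (Limits of the Variation Assumption).**

1. Let $d=1$. For any $J$ knots, some $f\in D_U^{(k)}$ is at sup-norm distance at least $c(J+1)^{-k}$ from every spline of degree $k$ with those knots.
2. Let $x_0\in(0,1)^d$ and $\eta>k/(2k+1)$. For any estimators $T_n$, there is a fixed log-density $f_0\in D_U^{(k)}$ such that $n^\eta\{T_n-f_0(x_0)\}$ is not bounded in probability.

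A theorem with rate $n^{-(k+1)/(2k+3)}$ must therefore either allow exceptional points or assume more smoothness. We prove theorems of both kinds.

## 3 HAL Density Estimation

### 3.1 HAL Construction

**Data knots.** The initial working model $\mathcal R(n)$ contains every $\theta=(e,u,i)$ for which $u$ is the $e$-subvector of one of $X_1,\dots,X_n$. This is the usual HAL model, with $O(n)$ basis functions. When $k=0$ and $d\ge2$, we let the coordinates of $u$ come from different observations, as in Fang et al. (2021). Write $f_\beta=\sum_{\theta\in\mathcal R(n)}\beta_\theta\phi_\theta$.

**Sparse grid.** Give a knot $l2^{-j}$ with $l$ odd the level $j$. Let $V$ be the span of all $\phi_\theta$ whose knots are dyadic with levels summing to at most $L$. This is a sparse grid space (Bungartz and Griebel, 2004). It contains the polynomials of coordinate degree at most $k$, and its dimension is $J\asymp2^LL^{d-1}$.

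### 3.2 HAL-MLE with Link Function

Let $P_n$ be the empirical measure, and put
$$\ell_n(f)=\int e^f\,dx-P_nf .$$
Minimizing $\ell_n$ over an additive constant normalizes $e^f$ and gives $1-P_n\log(e^f/\int e^f)$. Both estimators below are therefore log-spline likelihood estimators of $f_0$.

The **ordinary HAL-MLE** $f_{n,M}$ is the function $c+f_\beta$ that solves
$$\min\{\ell_n(c+f_\beta):c\in\mathbb R,\ \|\beta\|_1\le M\}.\tag{1}$$
For $d=1$ it is the estimator of Hou et al. (2026).

The **augmented HAL-MLE** $f_n$ is the function $v+f_\beta$ that solves
$$\min\{\ell_n(v+f_\beta)+\lambda\|\beta\|_1:v\in V,\ \beta\}.\tag{2}$$
We set $f_n=0$ if the minimum is not attained.

Problem (2) is a single lasso fit whose unpenalized part is $V$. Hou et al. note that leaving the polynomials unpenalized solves their score equations, and Rodriguez et al. (2026) target a growing spline model for a similar reason. Here the score equations of $V$ are solved exactly, while the lasso still selects among all the data knots.

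### 3.3 Tuning

Let $r=\lfloor\log_2n\rfloor$ and $N=2^r$. The level $L$ depends on $n$ only through $N$. Define
$$\tau=\sqrt{J/N},\qquad\lambda_*=2^{-mL}\tau L^d .$$
Unless stated otherwise, we take
$$2^L\asymp(Nr^{3d+13})^{1/(2k+3)},\quad\text{so that}\quad\tau=O^+\big(n^{-\frac{k+1}{2k+3}}\big),\qquad 2^{-mL}\asymp\tau L^{-2d-6}.\tag{3}$$
For each $N$, fix a list of at most $r$ candidate values of $M$ or $\lambda$. The value used may be chosen from this list by any data-dependent rule, including cross-validation.

## 4 Theoretical Properties for HAL-MLE

Throughout, $d\ge1$ and $k\ge0$ are fixed.

### 4.1 Pointwise Rate of Convergence

**Theorem 4.1 (Rate of the Ordinary HAL-MLE).** Let $f_0\in D_U^{(k)}$ and $b\ge d+1$. Suppose the candidate radii lie in $[r^{d+1},r^b]$. If $d=1$ or $k=0$, they may lie in $[U,r^b]$. Then, almost surely,
$$f_{n,M}(x)-f_0(x)=O^+\big(n^{-\frac{k+1}{2k+3}}\big)\quad\text{for almost every }x.$$
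The bound is uniform outside a random set of arbitrarily small measure. If $k\ge1$, then also, almost surely,
$$\|f_{n,M}-f_0\|_\infty=O^+\Big(n^{-\frac{k+1}{2k+3}\cdot\frac{2k}{2k+1}}\Big).$$

### 4.2 Pointwise Asymptotic Normality

Let $\phi$ be the vector of basis functions of $V$, and define
$$K(x,y)=\phi(x)^\top(P_0\phi\phi^\top)^{-1}\phi(y),\qquad \zeta_n(x)=\frac1n\sum_{j=1}^n\{K(x,X_j)-1\}.$$
The variable $\zeta_n(x)$ has mean zero and variance $\sigma_n^2(x)=\{K(x,x)-1\}/n$. By Lemma A.1, $\sigma_n(x)\asymp\tau$ uniformly in $x$.

**Theorem 4.2 (Asymptotic Linearity).** Let $f_0\in D_U^{(k)}$, and suppose the candidate penalties lie in $[\lambda_*,L\lambda_*]$. Then for almost every $x$,
$$f_n(x)-f_0(x)=\zeta_n(x)+o(\tau)\quad\text{almost surely}.$$
Moreover, $\mathrm{KL}(p_0\,\|\,e^{f_n})=O(\tau^2\log n)$ almost surely.

Let $\hat\sigma_n(x)$ be $\sigma_n(x)$ with $P_0\phi\phi^\top$ replaced by $P_n\phi\phi^\top$.

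**Corollary 4.1 (Normality and Variance Estimation).** Under the conditions of Theorem 4.2, for almost every $x$,
$$\frac{f_n(x)-f_0(x)}{\hat\sigma_n(x)}\Rightarrow \mathcal N(0,1),\qquad\frac{e^{f_n(x)}-p_0(x)}{e^{f_n(x)}\hat\sigma_n(x)}\Rightarrow \mathcal N(0,1).$$

**Remark 4.1.** For $k=0$ the density may be discontinuous. The theorem also covers fits that must select data knots. If $f_0$ is $(x_1-1/3)_+^k$ plus a constant, every log-density in $V$ has Kullback–Leibler error at least $c2^{-(2k+1)L}$. This is polynomially larger than $\tau^2\log n$.

### 4.3 Uniform Convergence

**Theorem 4.3 (Uniform Expansion).** Let $f_0\in H_B^s$ with $0<s\le k+1$. Let $L$ be any level such that $J\le n^{1-c}$ for a fixed $c>0$ and $2^{-sL}L^{d-1}=O(\tau\sqrt L)$. With probability at least $1-Cn^{-10}$, simultaneously for all $\lambda\ge\lambda_*$,
$$\|f_n-f_0-\zeta_n\|_\infty\le C\big(2^{-sL}L^{d-1}+\tau^2L^{d+1}\big),\qquad\|f_n-f_0\|_\infty\le C\tau\sqrt L .$$

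Substituting particular levels gives the following.

**Corollary 4.2 (Uniform Rates).**

1. If $f_0\in H_B^{k+1}$, then with the tuning of Theorem 4.2 the remainder is $o(\tau)$ uniformly on $[0,1]^d$. The limits in Corollary 4.1 hold at every $x$, and $\|f_n-f_0\|_\infty=O_P^+(n^{-(k+1)/(2k+3)})$.
2. If $f_0\in H_B^s$, $2^L\asymp(Nr^{d-2})^{1/(2s+1)}$ and $\lambda\ge\lambda_*$, then
$$\|f_n-f_0\|_\infty=O_P\Big(n^{-\frac s{2s+1}}(\log n)^{\frac{sd+d-1}{2s+1}}\Big).$$

For $k\ge1$, part 2 with $s=k$ gives the uniform rate $O_P^+(n^{-k/(2k+1)})$ on all of $D_U^{(k)}$. By Proposition 2.1, this exponent is optimal.

## 5 Discussion

Bounded sectional variation alone gives a dimension-free rate, and valid confidence intervals, at almost every point. Bounded mixed derivatives give both at every point.

The results have three limits.

- Linearity and the optimal uniform exponents are proved for (2). We do not claim them for (1). In the setting of Theorem 4.3, the proof shows that the penalty removes all data knots.
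- Cross-validation is covered only within the stated ranges.
- We have not optimized the powers of $\log n$ in Theorems 4.1 and 4.2.

## References

- Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series. *J. Econometrics* 186.
- Bibaut, A. and van der Laan, M. (2019). Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244.
- Bungartz, H.-J. and Griebel, M. (2004). Sparse grids. *Acta Numerica* 13.
- Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge.
- Chatterjee, S. (2024). Minmax trend filtering. arXiv:2410.03041.
- Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.
- Demko, S. (1977). Inverses of band matrices and local convergence of spline projections. *SIAM J. Numer. Anal.* 14.
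- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
- García Meixide, C., Wang, M., Schuler, A. and van der Laan, M. (2026). Highly adaptive empirical risk minimization with principal components. arXiv:2603.18204.
- Hou, Y., Zhao, Z., Li, Y. and van der Laan, M. (2026). HAL-MLE log-splines density estimation (Part I: Univariate). arXiv:2602.16259.
- Huang, J. (2003). Local asymptotics for polynomial spline regression. *Ann. Statist.* 31.
- Ki, D., Fang, B. and Guntuboyina, A. (2024). MARS via LASSO. *Ann. Statist.* 52.
- *Limit distribution theory for univariate total variation denoising.* arXiv:2612.47023.
- Mammen, E. and van de Geer, S. (1997). Locally adaptive regression splines. *Ann. Statist.* 25.
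- Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
- Rodriguez, V., Diaz-Ordaz, K., Lehmann, B. and van der Laan, M. (2026). Targeted highly adaptive lasso minimum loss estimation of target functions. arXiv:2607.03824.
- Stone, C. (1990). Large-sample inference for log-spline models. *Ann. Statist.* 18.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- van der Laan, M. (2017). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. *Int. J. Biostat.* 13.
- van der Laan, M. (2023). Higher order spline highly adaptive lasso estimators of functional parameters. arXiv:2301.13354.
- van der Laan, M. and Bibaut, A. (2017). Uniform consistency of the highly adaptive lasso estimator of infinite dimensional parameters. arXiv:1709.06256.
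- Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming. *IEEE Trans. Inform. Theory* 55.

## Appendix A. Notation and Approximation

Constants $c,C>0$ depend only on the class and on the constants in the tuning, and $n$ is large. In all cases $c\le p_0\le C$. Function norms and inner products refer to Lebesgue measure. For a multi-index, $|\mathbf j|$ is its $\ell_1$ norm.

### A.1 Spline Projections

Let $Q_j$ be the orthogonal projection of $L^2[0,1]$ onto the splines of degree $k$ with simple knots $l2^{-j}$. Put $Q_j=0$ for $j<0$. We use two classical estimates (Demko, 1977; DeVore and Lorentz, 1993):
$$|Q_j(x,y)|\le C2^je^{-c2^j|x-y|},\qquad\|g-Q_jg\|_p\le C\omega_m(g,2^{-j})_p\quad(1\le p\le\infty).\tag{A.1}$$
Here $Q_j(x,y)$ is the kernel of $Q_j$, and $\omega_m$ is the $m$-th modulus of smoothness.

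Put $\Delta_j=Q_j-Q_{j-1}$ and $\Delta_{\mathbf j}=\Delta_{j_1}\otimes\dots\otimes\Delta_{j_d}$. These are mutually orthogonal projections, uniformly bounded on every $L^p$. The Lebesgue projection onto $V$ is $Q=\sum_{|\mathbf j|\le L}\Delta_{\mathbf j}$. We write $\Pi$ for the $L^2(P_0)$ projection onto $V$, whose kernel is $K$.

**Lemma A.1.** The following hold at every level $L\ge1$.

(a) $Q(x,x)\asymp K(x,x)\asymp J$, $\ |Q(x,y)|+|K(x,y)|\le CJ$, and $\|Q(x,\cdot)\|_1\le CL^d$.

(b) The residuals $\psi_\theta=\phi_\theta-Q\phi_\theta$ satisfy
$$\|\psi_\theta\|_1\le C2^{-mL}L^{d-1},\quad\|\psi_\theta\|_2\le C2^{-mL}\sqrt J,\quad\|\psi_\theta\|_\infty\le C2^{-kL}L^d.$$

(c) If $f\in H_B^s$, then $\|\Delta_{\mathbf j}f\|_\infty\le C2^{-s|\mathbf j|}$.

*Proof.* (a) The upper bounds for $Q$ follow by summing (A.1).

For the lower bound, some B-spline of level $j$ is at least $1/m$ at $x$ and has squared norm at most $m2^{-j}$. Hence $Q_j(x,x)\ge c2^j$. For a large fixed $T$, it follows that $Q_j(x,x)-Q_{j-T}(x,x)\ge c2^j/2$. Multiply these inequalities over the coordinates, and sum over $\mathbf j\in(T\mathbb N_0)^d$ with $|\mathbf j|=T\lfloor L/T\rfloor$. The products are sums over disjoint sets of the nonnegative terms $\Delta_{\mathbf i}(x,x)$ with $|\mathbf i|\le L$. Thus $Q(x,x)\ge cJ$.

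Finally, $K(x,x)=\sup_{v\in V}v(x)^2/P_0v^2\asymp Q(x,x)$, and Cauchy–Schwarz bounds $K(x,y)$.

(b) Each factor of $\phi_\theta$ has $\omega_m(\cdot,t)_p\le Ct^{k+1/p}$. So $\|\Delta_{\mathbf j}\phi_\theta\|_p\le C2^{-(k+1/p)|\mathbf j|}$. Sum over $|\mathbf j|>L$, using orthogonality when $p=2$. When $k=0$ and $p=\infty$, use (a) instead.

(c) Apply (A.1) successively in each coordinate with $j_a\ge1$. A projection in one coordinate commutes with differences in the others. ∎

We also use a consequence of the matrix Bernstein inequality (Tropp, 2012). Suppose a $D$-dimensional space satisfies $\|v\|_\infty^2\le CD\,P_0v^2$, and $D\log n\le n$. Then with probability at least $1-n^{-10}$, all its elements satisfy
$$|(P_n-P_0)v^2|\le C\sqrt{D\log n/n}\;P_0v^2.\tag{A.2}$$

### A.2 Approximation by Data Knots

The proof of the next lemma corrects the inverse-density weights used by García Meixide et al. (2026) so that they match sparse grid moments exactly.

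**Lemma A.2.** Assume (3) and $f_0\in D_U^{(k)}$. With probability at least $1-Cn^{-10}$, there is a vector $\bar\beta$ indexed by $\mathcal R(n)$ such that
$$\|\bar\beta\|_1\le CL^d,\qquad\|f_{\bar\beta}\|_\infty\le C,\qquad\|f_{\bar\beta}-f_0\|_2\le C2^{-mL}L^{2d}.$$
If $d=1$ or $k=0$, we can take $\|\bar\beta\|_1\le U$.

*Proof.* Suppose first that $d=1$ or $k=0$. With the stated probability, all gaps between observed values of each coordinate, including the gaps to $0$ and $1$, are at most $C\log n/n$. Move each knot coordinate to the nearest observed value. The total mass does not increase, and the $L^2$ error is at most $C\sqrt{\log n/n}\le2^{-mL}$.

Now let $k\ge1$. Polynomial terms are already in the model. It suffices to treat the part $\nu$ of the representing measure belonging to one pair $(e,i)$ with $e\ne\emptyset$.

Let $Y_j$ be the $e$-subvector of $X_j$, and let $\pi$ be its density. Let $V'$ be the sparse grid space of level $2L$ on $[0,1]^e$, with Lebesgue projection $Q'$. Its dimension is $J'\le n^{2/5+o(1)}$. Define an operator $G$ on $V'$ by $\langle Gv,v'\rangle=P_n(vv'/\pi)$. By (A.2), applied to $V'/\sqrt\pi$, we have $\|G-I\|\le C\sqrt{J'\log n/n}$. Put
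$$h=\int Q'(u,\cdot)\,d\nu(u),\qquad\tilde h=G^{-1}h,\qquad\nu_n=\frac1n\sum_j\frac{\tilde h(Y_j)}{\pi(Y_j)}\delta_{Y_j}.$$
Then $\int v\,d\nu_n=\langle h,v\rangle=\int v\,d\nu$ for all $v\in V'$.

Lemma A.1(a) gives $\|h\|_1\le CL^d$, $\|h\|_2\le C\sqrt{J'}$ and $\|h\|_\infty\le CJ'$. By Cauchy–Schwarz and Hoeffding's inequality, with the stated probability,
$$\|\nu_n\|_{TV}\le P_n(|h|/\pi)+C\|\tilde h-h\|_2\le CL^d+CJ'\sqrt{\log n/n}\le CL^d.$$

The space $V'$ is invariant under reflection. By Lemma A.1(b), for every $x$ the function $u\mapsto\prod_{a\in e}(x_a-u_a)_+^k$ is therefore within $C2^{-2kL}L^d$ of $V'$ in sup-norm. Replacing $\nu$ by $\nu_n$ changes $f_0$ uniformly by at most $C2^{-2kL}L^{2d}$. Since $2k\ge m$, the lemma follows. ∎

### A.3 Proof of Proposition 2.1

*Part 1.* Some interval of length $1/(J+1)$ has no knot in its interior. Let $u$ be its midpoint. By scaling, $U(x-u)_+^k$ is at distance $c(J+1)^{-k}$ from the polynomials of degree $k$ on that interval.

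*Part 2.* Let $\chi$ be smooth and supported in $[-1,1]$, with $\chi(0)=1$. For $j\ge j_0$, with $j_0$ large, put
$$h_j(x)=j^{-2}2^{-kj}\chi\big(2^j(x_1-x_{0,1})\big),\qquad n_j=2^{(2k+1)j}.$$
The variation norm of $h_j$ is at most $Cj^{-2}$. Hence, for every binary sequence $\xi$, the log-density $f_\xi$ obtained by normalizing $\sum_j\xi_jh_j$ lies in $D_U^{(k)}$.

Flipping $\xi_j$ changes the log normalizing constant by at most $C\|h_j\|_1$. So it changes $f_\xi(x_0)$ by at least $2t_j$, where $t_j=j^{-2}2^{-kj}/4$. The Kullback–Leibler divergence between the two laws of $n_j$ observations is at most $Cn_j\|h_j\|_2^2\le Cj^{-4}$.

Draw $\xi$ by fair coin tosses. By Pinsker's inequality,
$$E_\xi P_\xi\{|T_{n_j}-f_\xi(x_0)|\ge t_j\}\ge1/4 .$$
By the reverse Fatou lemma, for some $\xi$ the upper limit of this probability is at least $1/4$. Since $n_j^\eta t_j\to\infty$, the claim follows. ∎

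## Appendix B. Score Equation Analysis

The function $\zeta_n\in V$ satisfies $P_0(\zeta_nv)=(P_n-P_0)v$ for all $v\in V$. Therefore the functional
$$\epsilon_n(g)=(P_n-P_0)g-P_0(\zeta_ng)$$
vanishes on $V$.

**Lemma B.1.** Suppose $L\asymp\log n$ and $J\le n^{1-c}$. With probability at least $1-Cn^{-10}$,
$$\|\zeta_n\|_\infty\le C\tau\sqrt L,\qquad\sup_\theta|(P_n-P_0)\psi_\theta|\le C2^{-mL}\tau\sqrt L,\qquad\sup_\theta|\epsilon_n(\phi_\theta)|\le\lambda_*/2 .$$

*Proof.* On each dyadic cube of side $2^{-L}$, the function $\zeta_n$ is a polynomial. Its supremum there is at most $C$ times its maximum over $m^d$ fixed nodes. Bernstein's inequality, Lemma A.1(a) and a union bound give the first claim.

For the second claim, divide $[0,1]$ into intervals of length $\iota=n^{-m-12}$. Consider the $\theta$ whose knots are midpoints of these intervals. For all of them, Bernstein's inequality and Lemma A.1(b) give the bound
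$$C2^{-mL}(\tau\sqrt L+\tau^2L^2)\le C2^{-mL}\tau\sqrt L.$$
Round a general $\theta$ to such a $\theta'$. Then $\|\phi_\theta-\phi_{\theta'}\|_1\le C\iota$ and $\|Q(\phi_\theta-\phi_{\theta'})\|_\infty\le CJ\iota$.

If $k\ge1$, then also $\|\phi_\theta-\phi_{\theta'}\|_\infty\le C\iota$. If $k=0$, then with the stated probability no interval contains the same coordinate of two observations, so $P_n|\phi_\theta-\phi_{\theta'}|\le d/n\le C2^{-L}\tau$. In both cases the rounding error is within the claimed bound.

For the third claim,
$$|\epsilon_n(\phi_\theta)|=|\epsilon_n(\psi_\theta)|\le|(P_n-P_0)\psi_\theta|+C\|\zeta_n\|_\infty\|\psi_\theta\|_1\le C\lambda_*L^{-1/2}.\qquad∎$$

## Appendix C. Convergence in Loss-Based Dissimilarity

In Appendices C and D, assume (3) and $f_0\in D_U^{(k)}$. Let $\Omega_n$ be the event on which the conclusions of Lemmas A.2 and B.1 hold. It is determined by $X_1,\dots,X_n$.

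Fix a candidate tuning value. We treat both estimators with the following notation.

| Estimator | $z_n$ | $g_n$ | $\delta$ |
|---|---|---|---|
| ordinary (set $\lambda=0$) | $0$ | $f_{n,M}-f_0$ | $\tau^2L^b$ |
| augmented | $\zeta_n$ | $f_n-f_0-\zeta_n$ | $\tau^2L^{-5}$ |

In both cases the fit is $f_0+z_n+g_n$, its coefficient vector is $\beta_n$, and $\max(\tau^4L^2,N^{-1})\le\delta\le1$. For the ordinary estimator, $V$ is only a device of the proof.

Let $\rho(t)=e^t-1-t$. We use the elementary bounds
$$|t|+|e^t-1|\le C\{\sqrt{\rho(t)}+\rho(t)\},\qquad(e^{t/2}-1)^2\le\rho(t).\tag{C.1}$$
Put $\eta_n(g)=(P_n-P_0)g-P_0(z_ng)$ and $H_n(g)=\ell_n(f_0+z_n+g)-\ell_n(f_0+z_n)$. Direct calculation gives
$$H_n(g)=P_0[e^{z_n}(e^g-1)]-P_ng=P_0[e^{z_n}\rho(g)]+P_0[\rho(z_n)g]-\eta_n(g).\tag{C.2}$$

**Lemma C.1.** On $\Omega_n$ the estimator exists, $\|g_n\|_\infty\le N$, and
$$P_0\rho(g_n)+\lambda\|\beta_n\|_1+|\eta_n(g_n)|+|H_n(g_n)|\le C\delta .$$

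*Proof.* Write any feasible function as $f_0+z_n+g$. Then $g=v+f_\beta-f_0$ for some $v\in V$. Put $A=P_0\rho(g)$. By (C.1) and Lemma B.1,
$$P_0|g|\le C(\sqrt A+A),\qquad|\epsilon_n(g)|\le\lambda_*(\|\beta\|_1+U)/2 .$$
By (3), $\lambda_*\asymp\tau^2L^{-d-6}$. By Lemma A.2, the choice $\bar g=f_{\bar\beta}-f_0$ is feasible, and $P_0\rho(\bar g)\le C\tau^2L^{-12}$.

*Ordinary estimator.* Here $H_n(g)=A-\eta_n(g)$, and
$$|\eta_n(g)|\le\|\zeta_n\|_\infty P_0|g|+|\epsilon_n(g)|\le A/2+C\tau^2L+C\lambda_*M\le A/2+C\delta.$$
The minimum exists by compactness, after the intercept is profiled out. The inequality $H_n(g_n)\le H_n(\bar g)\le C\delta$ then gives the displayed bound.

*Augmented estimator.* Here $\eta_n=\epsilon_n$, and
$$|P_0[\rho(z_n)g]|\le C\tau^2L(\sqrt A+A)\le A/4+C\delta .$$
Since $e^{z_n}\ge3/4$, formula (C.2) gives
$$H_n(g)+\lambda\|\beta\|_1\ge A/2+\lambda\|\beta\|_1/2-C\delta.$$
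The objective is therefore coercive in $(v,\beta)$, so its minimum is attained. Its value at $\bar g$ is at most $C\delta+C\lambda L^d\le C\delta$, and the displayed bound follows.

In both cases $\|\beta_n\|_1$ is at most a power of $L$, and $\|g_n\|_1\le C$. Lemma A.1(a) gives $\|v\|_\infty\le CJ\|v\|_1$ on $V$. Hence $\|g_n\|_\infty=O^+(J)\le N$. ∎

We record one consequence of convexity. Let $\hat f$, with coefficients $\hat\beta$, solve (1) or (2), and let $f$, with coefficients $\beta$, be feasible. The directional derivative of the objective at the solution is nonnegative, so
$$\ell_n(f)+\lambda\|\beta\|_1-\ell_n(\hat f)-\lambda\|\hat\beta\|_1\ge\int e^{\hat f}\rho(f-\hat f)\ge\int(e^{f/2}-e^{\hat f/2})^2.\tag{C.3}$$
In particular, the fitted function is unique.

## Appendix D. Proof of the Pointwise Results

We combine a telescoping comparison of successive minimizers, as in the analysis of follow-the-leader (Cesa-Bianchi and Lugosi, 2006), with the dyadic chaining of Rademacher and Menshov.

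**Lemma D.1 (Maximal Inequality).** Put $y_n=e^{g_n/2}$ and $\Omega=\bigcap_{N\le n<2N}\Omega_n$. Then
$$E\Big[1_\Omega\,P_0\max_{N\le n<2N}(y_n-1)^2\Big]\le Cr^2\delta .$$

*Proof.* The objects $V$, $K$, $M$ and $\lambda$ are constant on the block $N\le n<2N$. Put $G_n=H_n(g_n)+\lambda\|\beta_n\|_1$ and $a_n=E[1_{\Omega_n}G_n]$. By Lemma C.1, $|a_n|\le C\delta$. Fix $n<n'$ in the block, and let $t=(n'-n)/n'$.

*Step 1: comparing two fits.* We have $\mathcal R(n)\subset\mathcal R(n')$, and $z_{n'}-z_n$ lies in the unpenalized space. So $f_0+z_{n'}+g_n$ is feasible at sample size $n'$, with the same coefficients $\beta_n$. On $\Omega_n\cap\Omega_{n'}$, inequality (C.3) gives
$$\tfrac12P_0(y_n-y_{n'})^2\le G_n-G_{n'}+H_{n'}(g_n)-H_n(g_n).$$
On this event $|z_n|,|z_{n'}|\le1/2$. By the first formula in (C.2) and Taylor's theorem, $H_{n'}(g_n)-H_n(g_n)$ is at most
$$Z=P_0[e^{z_n}(z_{n'}-z_n)(e^{g_n}-1)]-(P_{n'}-P_n)g_n+P_0[(z_{n'}-z_n)^2|e^{g_n}-1|].$$

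*Step 2: the conditional mean of $Z$.* Let $E_n$ denote expectation given $X_1,\dots,X_n$, and work on $\Omega_n$. Then $g_n$ is fixed, and
$$E_n(z_{n'}-z_n)=-tz_n,\qquad E_n(P_{n'}-P_n)g_n=-t(P_n-P_0)g_n.$$
Also, at every point,
$$E_n(z_{n'}-z_n)^2\le t^2z_n^2+CtJ/n'\le Ct\tau^2L.$$
The first two terms of $Z$ thus have conditional mean
$$t\big\{\eta_n(g_n)-P_0[z_n\rho(g_n)]-P_0[z_n(e^{z_n}-1)(e^{g_n}-1)]\big\}.$$
By Lemma C.1 and (C.1), $P_0|e^{g_n}-1|\le C\sqrt\delta$. Hence
$$E_nZ\le Ct(\delta+\tau^2L\sqrt\delta)\le Ct\delta .$$

*Step 3: telescoping.* We always have $\|z_{n'}\|_\infty\le CJ$, and on $\Omega_n$ we have $\|g_n\|_\infty\le N$. So $|Z|\le CN^2$ on $\Omega_n$.

Take expectations in Step 1 over $\Omega_n\cap\Omega_{n'}$. Replace this event by $\Omega_n$ in the terms $G_n$ and $Z$, and by $\Omega_{n'}$ in the term $G_{n'}$. The error is at most $CN^{-8}\le Ct\delta$. Therefore
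$$\tfrac12E[1_\Omega P_0(y_n-y_{n'})^2]\le a_n-a_{n'}+Ct\delta .$$
For any $n_0<n_1<\dots$ in the block, the corresponding values of $t$ sum to at most one. It follows that
$$\sum_jE[1_\Omega P_0(y_{n_{j+1}}-y_{n_j})^2]\le C\delta.\tag{D.1}$$

*Step 4: chaining.* For $0\le q<r$, let $\mathcal P_q$ be the set of pairs of consecutive multiples of $2^q$ in the block. The binary expansion of $n-N$ joins $N$ to $n$ using at most one pair from each $\mathcal P_q$. By Cauchy–Schwarz, at every point,
$$\max_n(y_n-1)^2\le(r+1)\Big\{(y_N-1)^2+\sum_{q<r}\sum_{(n,n')\in\mathcal P_q}(y_{n'}-y_n)^2\Big\}.$$
On $\Omega$ we have $P_0(y_N-1)^2\le P_0\rho(g_N)\le C\delta$. Applying (D.1) for each $q$ completes the proof. ∎

### D.1 Proof of Theorems 4.1 and 4.2

For the block $N=2^r$, define
$$\Gamma_r(x)=\frac{1_\Omega}{r^5\delta}\max\,(y_n(x)-1)^2,$$
where the maximum runs over the block and over all candidate tuning values. There are at most $r$ candidates, so Lemma D.1 gives $EP_0\Gamma_r\le Cr^{-2}$. Thus $\sum_r\Gamma_r(x)<\infty$ for almost every pair of a sample path and a point $x$.

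Since $P(\Omega^c)\le CN^{-9}$, almost surely $\Omega$ occurs for all large $r$. Since $r^5\delta\to0$, we conclude that for almost every such pair,
$$g_n(x)=o\big(\sqrt{r^5\delta}\big)$$
simultaneously over the candidates. By Fubini's theorem, the two "almost every" statements may be taken in either order.

For the augmented estimator, $\sqrt{r^5\delta}\asymp\tau$. This is the expansion in Theorem 4.2. The fit is normalized, so
$$\mathrm{KL}(p_0\|e^{f_n})=P_0\rho(\zeta_n+g_n)=P_0\big[e^{\zeta_n}\rho(g_n)+\rho(\zeta_n)+(e^{\zeta_n}-1)g_n\big]\le C\tau^2L$$
on $\Omega_n$. This completes the proof of Theorem 4.2.

For the ordinary estimator, $\sqrt{r^5\delta}=O^+(\tau)$, which is the pointwise rate in Theorem 4.1. Egorov's theorem gives uniformity outside a set of arbitrarily small measure.

For the sup-norm bound, let $k\ge1$. Let $Q'$ be the sparse grid projection at a level $l$ with $2^l\asymp\delta^{-1/(2k+1)}$, and let $J'$ be its rank. On $\Omega_n$, Lemma A.1, (C.1) and Lemma C.1 give
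$$\|Q'g_n\|_\infty\le C(\sqrt{J'\delta}+J'\delta),\qquad\|g_n-Q'g_n\|_\infty\le C(M+U)2^{-kl}l^d.$$
Both bounds are $O^+(\delta^{k/(2k+1)})$, as required. ∎

### D.2 Proof of Corollary 4.1

The summands of $\zeta_n(x)/\sigma_n(x)$ are independent, centered, and bounded by $CJ/(n\tau)\to0$. Lindeberg's theorem gives $\zeta_n(x)/\sigma_n(x)\Rightarrow \mathcal N(0,1)$ at every $x$.

We have $n\hat\sigma_n^2(x)+1=\sup_{v\in V}v(x)^2/P_nv^2$. So (A.2) gives $\hat\sigma_n(x)/\sigma_n(x)\to1$ in probability, uniformly in $x$. The first limit now follows from Theorem 4.2. The second follows from $1-e^{-t}=t+O(t^2)$. ∎

## Appendix E. Proof of Uniform Convergence

Let $f_0\in H_B^s$, and write $w=p_0$. By Marchaud's inequality (DeVore and Lorentz, 1993), a bounded function with $\omega_m(\cdot,t)_\infty=O(t^s)$ is Hölder continuous of order $\alpha=\min(s,1)/2$. Applying this in each coordinate gives $|w(x)-w(x')|\le C|x-x'|^\alpha$.

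### E.1 Stability of the Weighted Projection

For $\varepsilon\ge0$, put
$$[g]_\varepsilon=\max_{|\mathbf j|\le L}2^{\varepsilon(L-|\mathbf j|)}\|\Delta_{\mathbf j}g\|_\infty .$$

**Lemma E.1.** There are $\varepsilon_0>0$ and $C$, independent of $L$, such that $[v]_\varepsilon\le C[wv]_\varepsilon$ for all $v\in V$ and $0\le\varepsilon\le\varepsilon_0$.

*Proof.* By (A.1), the commutator of $w$ with $\Delta_j$, acting in any one coordinate, has norm at most $C2^{-\alpha j}$ on $L^2$ and on $L^\infty$. If $i_a\ne j_a$, commute $w$ past the projection with the larger index and use $\Delta_{i_a}\Delta_{j_a}=0$. With $\gamma=\alpha/d$, this gives
$$\|\Delta_{\mathbf i}w\Delta_{\mathbf j}\|\le C2^{-\gamma|\mathbf i-\mathbf j|}\tag{E.1}$$
in both operator norms. The same holds for projections acting on a subset of the coordinates. We require $\varepsilon_0\le\gamma/4$.

Let $\mathbf j$ attain the maximum in $[v]_\varepsilon$. Put $A=\|\Delta_{\mathbf j}v\|_\infty$ and $F=2^{-\varepsilon(L-|\mathbf j|)}[wv]_\varepsilon$. We must show that $A\le CF$. For $|\mathbf j'|\le L$,
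$$\|\Delta_{\mathbf j'}v\|_\infty\le A2^{\varepsilon|\mathbf j'-\mathbf j|},\qquad\|\Delta_{\mathbf j'}(wv)\|_\infty\le F2^{\varepsilon|\mathbf j'-\mathbf j|}.\tag{E.2}$$

*Step 1: freezing the fine coordinates.* Split the coordinates into two groups, to be chosen in Step 3. Write $x=(y,z)$ and $\mathbf j=(\mathbf h,\mathbf l)$ accordingly. Let $t$ be the smallest entry of $\mathbf h$, with $t=\infty$ if that group is empty. Let $\mathbf i,\mathbf i'$ index levels in $z$.

The operator
$$\Delta_{\mathbf i}(w\Delta_{\mathbf h}-\Delta_{\mathbf h}w)\Delta_{(\mathbf h',\mathbf i')}$$
has $L^\infty$ norm at most $C2^{-\alpha t}$, by the commutator bound. By (E.1), its norm is also at most $C2^{-\gamma(|\mathbf h-\mathbf h'|+|\mathbf i-\mathbf i'|)}$. Apply the geometric mean of these bounds to each component of $v$, and sum using (E.2). We obtain
$$\|\Delta_{\mathbf i}(w\Delta_{\mathbf h}v)\|_\infty\le R\,2^{\varepsilon|\mathbf i-\mathbf l|}\quad\text{for }|\mathbf i|\le L-|\mathbf h|,\qquad R=F+C2^{-\alpha t/2}A.\tag{E.3}$$

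*Step 2: an $L^2$ estimate in the other coordinates.* Fix $y$. Put $g=(\Delta_{\mathbf h}v)(y,\cdot)$, $w_y=w(y,\cdot)$ and $g_{\mathbf i}=\Delta_{\mathbf i}g$. Only indices with $|\mathbf i|\le L-|\mathbf h|$ contribute to $g$.

Following Combes and Thomas (1973), introduce weights $c_{\mathbf i}=2^{-\kappa|\mathbf i-\mathbf l|}$, and put $\tilde g=\sum_{\mathbf i}c_{\mathbf i}g_{\mathbf i}$. By (E.1) and Schur's test,
$$\sum_{\mathbf i}c_{\mathbf i}^2\langle g_{\mathbf i},w_yg\rangle=\sum_{\mathbf i,\mathbf i'}\frac{c_{\mathbf i}}{c_{\mathbf i'}}\langle c_{\mathbf i}g_{\mathbf i},w_yc_{\mathbf i'}g_{\mathbf i'}\rangle\ge\Big\{\inf w-C\sum_{\mathbf q\in\mathbb Z^d}(2^{\kappa|\mathbf q|}-1)2^{-\gamma|\mathbf q|}\Big\}\|\tilde g\|_2^2.$$
Fix $\kappa>0$ so small that the braces are at least $\frac12\inf w$, and require $\varepsilon_0\le\kappa/2$. By (E.3) and Cauchy–Schwarz, the left side is at most $CR\|\tilde g\|_2$. Hence $\|g_{\mathbf l}\|_2\le\|\tilde g\|_2\le CR$.

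By (A.1), $\|g_{\mathbf l}\|_\infty\le C2^{|\mathbf l|/2}\|g_{\mathbf l}\|_2$. Taking the supremum over $y$ gives
$$A\le C_02^{|\mathbf l|/2}(F+2^{-\alpha t/2}A),\tag{E.4}$$
with $C_0$ independent of the split. If the second group is empty, $g$ is a scalar and (E.4) follows directly from (E.3).

*Step 3: choosing the split.* Choose constants $0=T_0<T_1<\dots<T_{d+1}$ such that $C_02^{dT_q/2-\alpha T_{q+1}/2}\le1/2$ for every $q\le d$. One of the $d+1$ intervals $(T_q,T_{q+1}]$ contains no entry of $\mathbf j$. Put the entries above that interval in $\mathbf h$ and the rest in $\mathbf l$. Then (E.4) gives $A\le2C_02^{dT_d/2}F$. ∎

**Lemma E.2.** For every bounded $g$, $\|\Pi g\|_\infty\le CL^d\|g\|_\infty$. Moreover, $\|f_0-\Pi f_0\|_\infty\le C2^{-sL}L^{d-1}$.

*Proof.* The normal equations give $[w\Pi g]_\varepsilon=[wg]_\varepsilon$. Lemma E.1 with $\varepsilon=0$, summed over the $O(L^d)$ components, proves the first claim.

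For the second, put $g=f_0-Qf_0=\sum_{|\mathbf i|>L}\Delta_{\mathbf i}f_0$. Lemma A.1(c) gives $\|g\|_\infty\le C2^{-sL}L^{d-1}$. When $|\mathbf i|>L$ we have $L-|\mathbf j|\le|\mathbf i-\mathbf j|$, so (E.1) gives $[wg]_{\varepsilon_0}\le C2^{-sL}$. By Lemma E.1,
$$\|\Pi g\|_\infty\le C2^{-sL}\sum_{|\mathbf j|\le L}2^{-\varepsilon_0(L-|\mathbf j|)}\le C2^{-sL}L^{d-1}.$$
Since $f_0-\Pi f_0=g-\Pi g$, the claim follows. ∎

### E.2 Proof of Theorem 4.3

The conditions imply $L\asymp\log n$. Work on the event of Lemma B.1. Consider the continuous map
$$T(v)=\Pi f_0+\zeta_n-\Pi\rho(v-f_0)$$
on the compact convex set $\{v\in V:\|v-f_0\|_\infty\le C_1\tau\sqrt L\}$. For large $C_1$ this set contains $\Pi f_0$. On it, Lemma E.2 gives
$$\|T(v)-f_0-\zeta_n\|_\infty\le C2^{-sL}L^{d-1}+CC_1^2\tau^2L^{d+1}.$$
The last term is $o(\tau)$. So for large $C_1$, and then large $n$, the map $T$ sends the set into itself. By Brouwer's theorem it has a fixed point $\hat v$, and $\hat v$ satisfies both bounds of the theorem.

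It remains to show that $f_n=\hat v$. We use a primal–dual witness argument (Wainwright, 2009). Pairing $\hat v=T(\hat v)$ with $v\in V$ in $L^2(P_0)$ gives $\int e^{\hat v}v=P_nv$. Consequently, for every $\theta$,
$$\Big|P_n\phi_\theta-\int e^{\hat v}\phi_\theta\Big|\le|(P_n-P_0)\psi_\theta|+\|e^{\hat v}-p_0\|_\infty\|\psi_\theta\|_1\le C2^{-mL}\tau L^{d-1/2}<\lambda_*.$$
Thus $(\hat v,0)$ satisfies the optimality conditions of (2) for every $\lambda\ge\lambda_*$. By (C.3), $f_n=\hat v$. ∎
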